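# A Sharp Hexagonal Bound for α-Dense Complex Hypersurfaces, and Bounds for the Shortest α-Dense Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how small a set can be if it passes within a prescribed distance of every point of a domain. For complex hypersurfaces in complex Euclidean space we find the exact asymptotic answer in every dimension, with no assumption on curvature, topology or singularities: parallel hyperplanes through a hexagonal lattice are optimal. In flat complex tori no other hypersurface attains the bound. This extends Kershner's covering theorem to several complex variables, and it gives the least possible mean growth of an entire function whose zero set is α-dense. The proof uses an explicit vector field on the medial axis. We also determine the asymptotic length of the shortest α-dense curve in a hyper-rectangle, up to a factor logarithmic in the dimension.

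**Keywords:** *α-dense sets; covering density; complex hypersurfaces; entire functions; medial axis; α-dense curves.*

**Mathematics Subject Classification (2010):** 52C17, 32C25, 32A15, 49Q20, 90C26.

## 1 Introduction

Given a bounded domain $\mathbf P\subset\mathbb R^n$ and a class of $k$-dimensional sets $Z$, we are concerned with the problem
$$\inf\{\mathcal H^k(Z\cap \mathbf P):\ \operatorname{dist}(x,Z)\le\alpha\ \text{ for all }x\in \mathbf P\},\tag{P}$$
where $\mathcal H^k$ is Hausdorff measure. It underlies the reducing transformation method of global optimization, in which a Hölder function is minimized over $Z$ instead of $\mathbf P$. Guettal, Chenouf and Rahal [6] take $Z$ to be a curve, observe that its length governs the cost, and ask for shorter curves.

The usual lower bound in (P) compares $\operatorname{vol}\mathbf P$ with the volume of a tube around $Z$. For curves it is recorded in [3, Corollary 4.7]. For minimal submanifolds, and so for complex ones, it is the inequality of Heintze and Karcher [7]. In real codimension two it allows a volume $\pi\alpha^2$ for each unit of $\mathcal H^{n-2}(Z)$.

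This bound ignores the overlaps that a covering must have. They are understood when $Z$ is discrete. Kershner [8] proved that in the plane $\pi$ can be replaced by the optimal constant $3\sqrt3/2$. Coxeter, Few and Rogers [5] and Rogers [11] located the covering density of balls in $\mathbb R^n$ between the orders $n$ and $n\ln n$. Sets of positive dimension can bend, twist and cross themselves, and these arguments do not apply to them directly. The closest exact results in the literature known to us concern the dual problem of packing straight cylinders, solved by Bezdek and Kuperberg [1] in $\mathbb R^3$ and by Kusner [9] for codimension two in general.

Our main result is that Kershner's constant holds for all complex hypersurfaces in $\mathbb C^m$. We assign to each normal ray of the hypersurface its excess volume over the hexagonal average. We then bound this excess by the divergence of a vector field on the set where the rays end. The complex structure provides a divergence-free direction on that set, which lets us absorb arbitrarily large curvature. For curves we show that in high dimension the tube bound is too small by a factor between the orders $n$ and $n\ln n$. We do not find the exact constant for curves.

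Section 2 states the results. Section 3 describes the normal rays, and Section 4 constructs the vector field. Section 5 completes the proofs for hypersurfaces. Section 6 treats curves, and Section 7 concludes.

## 2 α-Dense Sets and Main Results

**Definition 2.1** A set $Z$ is *α-dense* in $\mathbf P$ if $\operatorname{dist}(x,Z)\le\alpha$ for every $x\in\mathbf P$.

A *complex hypersurface* in an open subset of $\mathbb C^m$ is a closed analytic subset of pure codimension one. It may be singular or reducible, and we measure it without multiplicities. We write $\mathbf P_t$ for the set of points at distance greater than $t$ from the complement of $\mathbf P$.

**Theorem 2.1** *Let $m\ge1$ and $\alpha>0$.*

*(i) Let $\mathbf P\subset\mathbb C^m$ be bounded and open. Let $Z$ be a complex hypersurface in an open set containing $\mathbf P$, and let $Z$ be α-dense in $\mathbf P$. Then for every $\ell>0$,*
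$$\operatorname{vol}(\mathbf P_{\ell+5\alpha})\le\frac{3\sqrt3}{2}\,\alpha^2\Big(1+\frac{3\alpha}{\ell}\Big)\mathcal H^{2m-2}(Z\cap\mathbf P).\tag{1}$$

*(ii) If $Z$ is an α-dense complex hypersurface in a flat complex torus $\mathbb T$ of dimension $m$, then*
$$\operatorname{vol}\mathbb T\le\frac{3\sqrt3}{2}\,\alpha^2\,\mathcal H^{2m-2}(Z).$$
*Equality holds if and only if the lift of $Z$ is, after a unitary map and a translation, $\Lambda\times\mathbb C^{m-1}$, where $\Lambda\subset\mathbb C$ is the hexagonal lattice of covering radius $\alpha$.*

**Corollary 2.1** *(i) For complex hypersurfaces and an open hyper-rectangle $\mathbf P\subset\mathbb C^m$, the value of (P) is $(1+o(1))\dfrac{2\operatorname{vol}\mathbf P}{3\sqrt3\,\alpha^2}$ as $\alpha\to0$.*

*(ii) Let $f\not\equiv0$ be entire, with zero set α-dense in $\mathbb C^m$. Let $M_f(r)$ be the mean of $\ln|f|$ on the sphere $|x|=r$. Then*
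$$\liminf_{r\to\infty}\frac{M_f(r)}{r^2}\ge\frac{\pi}{3\sqrt3\,m\,\alpha^2}.$$
*Equality holds for the Weierstrass sigma function of $\Lambda$, taken in the first coordinate.*

Let $\beta_n$ denote the volume of the unit ball of $\mathbb R^n$.

**Theorem 2.2** *Let $\mathbf P\subset\mathbb R^n$, $n\ge4$, be a closed hyper-rectangle, and let $L(\alpha)$ be the infimum of the lengths of α-dense curves in $\mathbf P$. As $\alpha\to0$, all limit points of*
$$\beta_{n-1}\alpha^{n-1}L(\alpha)/\operatorname{vol}\mathbf P$$
*lie between $c_n$ and $n\ln n+n\ln\ln n+5n$. Here $c_n$ depends only on $n$, and $\liminf_{n\to\infty}c_n/n\ge e^{-3/2}$.*

## 3 Normal Rays of a Complex Hypersurface

In Sections 3–5 we put $n=2m$, write $x\cdot y$ for the real scalar product, and rescale so that $\alpha^2=4/3$. We work in $\mathbf P_\alpha$, or on the torus. Let $\rho(x)=\operatorname{dist}(x,Z)^2\le4/3$, and let $N(x)$ be the set of points of $Z$ nearest to $x$. We use the notation
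$$A=\frac{\pi}{2\sqrt3}=0.90689\ldots,\qquad U=A-\frac1\rho,\qquad b=\frac1{2\rho}-\frac14,\qquad \gamma=b+\frac{1-A}4 .$$

### 3.1 Rays, faces and edges

**Lemma 3.1** *If $p\in N(x)$ and $y=x-p\ne0$, then the tangent cone of $Z$ at $p$ is $(\mathbb Cy)^\perp$. The points having a singular nearest point form a null set.*

**Proof.** The tangent cone is a complex algebraic cone of pure dimension $m-1$ [4, §8]. It lies in the half-space $v\cdot y\le0$, so it lies in $(\mathbb Cy)^\perp$ and equals it. Thus the normal vectors at each singular point span at most a real plane. The singular set has real dimension at most $n-4$, so the points in question form a subanalytic set of dimension at most $n-2$. ∎

A *ray* is a pair $(p,u)$, where $p\in\mathbf P_{3\alpha}$ is a regular point of $Z$ and $u$ is a unit normal at $p$. Let $\omega$ be the measure on rays given by $\mathcal H^{n-2}$ and arc length on the normal circles. The *length* $r\le\alpha$ of a ray is the largest $t$ with $p\in N(p+tu)$. Its *end* is $\hat x=p+ru$.

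The shape operator $S_u$ is symmetric and anticommutes with multiplication by $i$. Its eigenvalues are therefore $\pm\kappa_1,\dots,\pm\kappa_{m-1}$, and $|\kappa_j|r\le1$. In the coordinates $x=p+tu$, $0<t<r$, we have
$$dx=tJ(t^2)\,dt\,d\omega,\qquad J(\tau)=\prod_j(1-\kappa_j^2\tau).\tag{2}$$
The function $J$ is nonnegative, nonincreasing and convex on $[0,r^2]$.

The function $\rho$ and the graph of $N$ are subanalytic. By the stratification theory of such sets [2, 12], we may choose a locally finite analytic Whitney stratification with the following properties on each stratum: $\rho$ is analytic, and either $N(x)$ has at least three points throughout, or it is given by one or two analytic maps.

If $p\in N(x)$, then $\rho-|\cdot-p|^2$ has a maximum at $x$. Hence the component of $x-p$ tangent to the stratum is half the gradient of $\rho$ on the stratum. So $N(x)$ lies in a translate of the normal space. In particular, it is a single point on open strata and has at most two points on strata of dimension $n-1$.

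A *face* is a stratum of dimension $n-1$ with two nearest points $p_1,p_2$. On a face we write
$$y_1=x-p_1=w+a\nu,\qquad y_2=x-p_2=w-a\nu,\qquad z=a^2,$$
where $\nu$ is a unit normal of the face and $a>0$. Then $w$ is tangent, $|w|^2=\rho-z$, and the tangential gradient of $\rho$ is $2w$.

An *edge* is a stratum of dimension $n-2$. On an edge, $N(x)$ is a finite union of points and arcs of a circle whose plane is parallel to the normal plane. We denote the radius of this circle by $R$ and the total angle of the arcs by $\Psi$.

**Lemma 3.2** *(a) At almost every point of a face, $p_1$ and $p_2$ are regular. Along the face, the differential of $p_k$ is*
$$B_k=(I-S_{y_k})^{-1}\Pi_k,$$
*where $\Pi_k$ is the orthogonal projection onto $(\mathbb Cy_k)^\perp$. For the rays on either side, $J(\rho)>0$ and $J(\rho)\,d\omega=(a/\rho)\,d\mathcal H^{n-1}$.*

*(b) Almost every ray that does not end on a face has $J(r^2)=0$.*

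*(c) For the rays joining a point $x$ of an edge to the arcs of $N(x)$, parametrized by $x$ and the angle $\vartheta$, we have $2\rho^2|J'(\rho)|\,d\omega=R^2\,d\vartheta\,d\mathcal H^{n-2}$.*

**Proof.** (a) The segments $[p_k,x]$ are transversal to the face, so those ending in any open part of it sweep out positive volume. By Lemma 3.1 and subanalyticity, $p_k$ is regular almost everywhere.

Differentiating $y_k\perp T_{p_k}Z$ along a tangent vector $\xi$ gives $(I-S_{y_k})\,dp_k(\xi)=\Pi_k\xi$. By transversality, $\Pi_k$ maps the tangent space of the face onto $T_{p_k}Z$. Hence $I-S_{y_k}$ is invertible. The cosine between the ray and the normal line of the face is $a/r$, so (2) gives the relation between the measures.

(b) The length $r$ is subanalytic, hence analytic near almost every ray. Suppose $J(r^2)>0$ at such a ray. The normal map is then a local diffeomorphism at its end, and the ends of nearby rays parametrize a hypersurface. Almost all these ends lie in strata of dimension at least $n-1$.

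If such an end is not on a face, the nearest point is unique, and therefore continuous, in a neighborhood of it. It must then be given by the local inverse of the normal map. This prolongs the ray, which contradicts the definition of $r$.

(c) Outside a set of lower dimension, $(x,\vartheta)$ are local analytic coordinates on this family. The components of $u$ and $\partial_\vartheta u$ normal to the edge are orthogonal, and both have length $R/r$. Hence the map $(x,\vartheta,l)\mapsto x-lu$ has Jacobian $(R^2/\rho)\,l+O(l^2)$. In particular almost all base points are regular. Comparison with (2) at $t=r-l$ gives $J(\rho)=0$ and the stated identity. ∎

### 3.2 The excess of a ray

The *excess* of a ray is
$$\Theta=A\int_0^{r^2}J(\tau)\,d\tau-1\in[-1,1].$$
By (2), its integral on a torus is $2A\operatorname{vol}\mathbb T-2\pi\mathcal H^{n-2}(Z)$. For the two rays ending at a point of a face, we put
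$$q_k=\frac{2\rho|J'(\rho)|}{J(\rho)}=\sum_j\frac{2\kappa_j^2\rho}{1-\kappa_j^2\rho}=\operatorname{tr}B_k-(n-2),\qquad k=1,2.$$

**Lemma 3.3** *For every continuous $\chi\ge0$ vanishing outside $\mathbf P_{4\alpha}$,*
$$\int\chi(\hat x)\,\Theta\,d\omega\le\int_{\rm faces}\chi\,a\sum_{k=1}^2(U-\gamma q_k)-\int_{\rm edges}\chi\,\gamma R^2\Psi .\tag{3}$$

**Proof.** Write $\rho=r^2$. Integration by parts gives
$$\Theta=\rho UJ(\rho)+\int_0^\rho(A\tau-1)|J'(\tau)|\,d\tau.$$
In the integral the first factor increases and the second does not. Chebyshev's integral inequality, and then convexity, bound the integral by
$$-\Big(1-\frac{A\rho}2\Big)(1-J(\rho))\le-2\gamma\rho^2|J'(\rho)|.$$
In particular $\Theta<0$ when $J(\rho)=0$. Now apply the three parts of Lemma 3.2. ∎

## 4 Constructing the Vector Field

### 4.1 Definition

For $1\le\rho\le4/3$, put $s=\rho-1$ and
$$h=A-\int_0^1\frac{d\tau}{1+s\tau^2},\qquad \varphi=\int_0^1\frac{(1-\tau^2)\,d\tau}{(1+s\tau^2)^2},\qquad \psi=-\varphi'.$$
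Comparing power series in $s$ gives
$$h+2sh'=U,\quad \varphi+2s\varphi'=2h',\quad \varphi=A-h-\rho h',\quad h+2\rho h'=A-\int_0^1\frac{\tau^2d\tau}{1+s\tau^2}.\tag{4}$$
The functions $-h$ and $\varphi$ are convex and decreasing. Their end values are as follows.

| | $h$ | $h'$ | $\varphi$ | $\psi$ |
|---|---|---|---|---|
| $s=0$ | $A-1$ | $1/3$ | $2/3$ | $4/15$ |
| $s=1/3$ | $0$ | $\frac32A-\frac98=0.2353\ldots$ | $\frac32-A=0.5931\ldots$ | $\frac{45}8-6A=0.1836\ldots$ |

For $\rho\le1$ we set $\varphi=2/3$. For $0\le z\le\rho$ we define
$$F(\rho,z)=\begin{cases}U-\frac23(\rho-z),&0<\rho\le1,\\ h+\varphi\,(z-1),&1\le\rho\le\frac43,\end{cases}\qquad G(\rho,z)=\frac z8-b,\qquad K=F-G.$$
These functions are locally Lipschitz, and $|F|,|G|\le2/\rho$. By (4),
$$D:=F+2(\rho-z)F_\rho-U=\begin{cases}2(\rho-z)(\rho^{-2}-1),&\rho<1,\\ 2\psi\,(z-1)^2,&\rho>1.\end{cases}\tag{5}$$
On a face where $\rho\equiv1$, either branch may be used in what follows.

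On each face we put $\sigma=w\cdot i\nu$ and define the tangent vector field
$$X=a\,(G\,w+K\sigma\,i\nu).\tag{6}$$
It does not depend on the order of $p_1,p_2$. It multiplies the component of $aw$ along $i\nu$ by $F$ and the remaining component by $G$. Hence
$$|X|\le2a|w|/\rho\le2.\tag{7}$$

### 4.2 The divergence on a face

Put
$$\varepsilon=1-\frac{z+\sigma^2}{\rho}=|\Pi_k\nu|^2,\qquad M=\begin{pmatrix}\frac z4-b&\pm\frac12a\sigma(\varphi-\frac18)\\ \pm\frac12a\sigma(\varphi-\frac18)&-K\end{pmatrix},$$
$$T=\operatorname{tr}M-2\rho K_\rho=\frac12+\frac{3z}8-F-2\rho F_\rho .$$
The sign in $M$ plays no role in the next lemma. Note that $\sigma^2\le\rho-z$ and $0\le\varepsilon\le1-z/\rho\le1-3z/4$.

**Lemma 4.1** *There is $\mu=\mu(\rho,z)>0$ such that:*

*(a) $M+\mu I$ is positive semidefinite;*

*(b) $D+\varepsilon(T-2\mu)\ge0$, with equality only if $\varepsilon=D=0$;*

*(c) $\gamma-G>2\varepsilon\mu$.*

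**Proof.** Note that $\gamma-G=\frac{1-A}4+2b-\frac z8$.

*Case $\rho\le1$.* Take $\mu=b-7z/48$. The diagonal entries of $M+\mu I$ are $5z/48$ and $-F-z/48$. The square of the off-diagonal entry is at most $(13/48)^2z(\rho-z)$. So (a) follows from
$$-F-\frac z{48}-\frac{169}{240}(\rho-z)=\frac1\rho-A-\frac z{48}-\frac3{80}(\rho-z)\ge1-A-\frac3{80}>0.$$
We have $T-2\mu=1-A-2(\rho^{-1}-\rho)$ and $D\ge2\varepsilon(\rho^{-1}-\rho)$, which gives (b). Finally $\gamma-G-2\mu=\frac{1-A}4+\frac z6$, which gives (c).

*Case $1\le\rho\le4/3$.* Here $1/8\le b\le1/4$. Take
$$\mu=(1-z)b+\frac z{10}\quad(z\le1),\qquad \mu=\frac1{10}+\frac{z-1}4\quad(z\ge1).$$

(a) Put $g=7/20-b$. The first diagonal entry of $M+\mu I$ is at least $gz$. It therefore suffices to show that
$$4g\,(\mu-K)\ge(\rho-z)\big(\varphi-\tfrac18\big)^2.\tag{8}$$
Both sides are affine in $z$ on $[0,1]$ and on $[1,\rho]$, so we check $z=0,1,\rho$. Concavity of $g$, convexity of $(\varphi-\frac18)^2$ and $\varphi-h$, and the table give
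$$4g\ge0.4+1.5s,\qquad (\varphi-\tfrac18)^2\le0.294-0.22s,$$
$$\varphi-h\ge0.759-0.6s,\qquad -h\ge0.235(\tfrac13-s).$$

- At $z=0$ we have $\mu-K=\varphi-h$, and $(0.4+1.5s)(0.759-0.6s)-0.294(1+s)=0.0096+0.6045s-0.9s^2>0$ on $[0,\frac13]$.
- At $z=1$ we have $\mu-K=g-\frac18-h\ge0.053+0.14s$. The difference of the two sides of (8) is at least $0.0212-0.1585s+0.43s^2$, whose discriminant is negative.
- At $z=\rho$ we have $\mu-K\ge0.053+0.14s-(\frac23-\frac38)s>0$.

(b) We have
$$T=\tfrac78-h-2\rho h'+\big(\tfrac38+2\rho\psi-\varphi\big)(z-1).$$
By (4), $h+2\rho h'$ increases to $4A-3$. So $T-2\mu\ge0.047$ at $z=1$. At $z=0$, (5) gives $T-2\mu=1-A-2\psi$. The claim is clear when $\varepsilon=0$, so let $\varepsilon>0$.

If $z=1-d\le1$, then $\varepsilon\le(1+3d)/4$. Using $\psi\le4/15$, we obtain
$$\frac D\varepsilon+T-2\mu\ge0.047+0.046d-2\psi d\,\frac{1-d}{1+3d}\ge\frac{0.047-0.347d+0.671d^2}{1+3d}.$$
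If $z=1+d\ge1$, then $\varepsilon\le1/4$. Using $\psi\ge0.183$ and $\varphi\le2/3$, we obtain
$$\frac D\varepsilon+T-2\mu\ge0.047-0.43d+1.46d^2.$$
Both quadratics have negative discriminant, so they are positive.

(c) If $z\le1$, then $\frac1{10}\le\mu\le b$, so $2\varepsilon\mu\le2b-3z/20<\gamma-G$. If $z\ge1$, then $2\varepsilon\mu\le\frac{11}{120}<\frac{1-A}4+\frac14-\frac16\le\gamma-G$. ∎

**Proposition 4.1** *The tangential divergence of $X$ is locally integrable on the union of the faces, including near their frontiers. Almost everywhere,*
$$2\operatorname{div}X\ge a\sum_{k=1}^2(U-\gamma q_k).$$
*Equality requires $q_1=q_2=\varepsilon=D=0$.*

**Proof.** Write $\xi=i\nu$, $\bar B=(B_1+B_2)/2$ and $\bar q=(q_1+q_2)/2$. Along the face,
$$dw=I-\bar B,\qquad d(a\nu)=(B_2-B_1)/2.$$
Since $B_k$ annihilates $\mathbb Cy_k$, we have $B_kw=(-1)^kaB_k\nu$ and $B_k(iw)=(-1)^kaB_k\xi$. Viewing the $B_k$ as symmetric forms, we obtain
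$$\operatorname{div}w=1-\bar q+\bar B(\nu,\nu),\qquad \partial_wa=a\bar B(\nu,\nu),\qquad \partial_w\rho=2(\rho-z),$$
$$\partial_\xi(a\sigma)=a\big(1-2\bar B(\xi,\xi)\big),\qquad \partial_\xi a=\tfrac12(B_2-B_1)(\nu,\xi),\qquad \partial_\xi\rho=2\sigma.$$
Also $\operatorname{div}\xi=0$, because $d\nu$ is symmetric and multiplication by $i$ is skew.

Let $\mathbf B_k$ be the matrix of the form $B_k$ on the pair $\nu,\xi$. Let $M_k$ be $M$ with the sign $(-1)^k$. Substituting into (6) gives
$$\frac{2\operatorname{div}X}a=\sum_{k=1}^2\Big[U+D-2\rho\varepsilon K_\rho-q_kG+2\operatorname{tr}(\mathbf B_kM_k)\Big].\tag{9}$$

The vectors $\Pi_k\nu$ and $\Pi_k\xi=i\Pi_k\nu$ are orthogonal and have squared length $\varepsilon$. On $T_{p_k}Z$ the eigenvalues of $B_k$ are $(1\pm r\kappa_j)^{-1}\ge\frac12$. The average of $B_k$ and its conjugate by $i$ is $(I-S_{y_k}^2)^{-1}$ there. Consequently
$$\mathbf B_k\succeq\tfrac\varepsilon2I,\qquad \operatorname{tr}\mathbf B_k\le\varepsilon(2+q_k).$$
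By Lemma 4.1(a),
$$2\operatorname{tr}(\mathbf B_kM_k)\ge\varepsilon(\operatorname{tr}M+2\mu)-2\mu\varepsilon(2+q_k).$$
So the $k$-th bracket in (9) is at least
$$U-\gamma q_k+\big[D+\varepsilon(T-2\mu)\big]+q_k\big[\gamma-G-2\varepsilon\mu\big].$$
Parts (b) and (c) of Lemma 4.1 give the inequality and the equality conditions.

By (9), $|\operatorname{div}X|\le C(a/\rho)(1+q_1+q_2)$ for a constant $C$. Convexity of $J$ gives $(1+q_k/2)J(\rho)\le1$. Integrability now follows from Lemma 3.2(a), since $\omega$ is locally finite. ∎

### 4.3 The flux through an edge

Formula (6) assigns a vector $X$ to any point $x$ and any two distinct points at the same distance $\sqrt\rho\le\alpha$ from it.

**Lemma 4.2** *Let the vertices of a planar convex polygon be at distance $\sqrt\rho\le\alpha$ from $x$. For each side, let $X_j$ be the vector (6) determined by its endpoints, and let $e_j$ be its inner unit normal in the plane of the polygon. Then $\sum_jX_j\cdot e_j\le0$.*

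**Proof.** Contributions of diagonals cancel, so it suffices to treat a triangle. Let it have vertices $p_j$, angles $\theta_j$, area $\Delta$, circumcenter $o$ and circumradius $R$. Put $x_0=x-o$, which is orthogonal to its plane, so that $|x_0|^2=\rho-R^2$.

Let $v_j$ be half of the side opposite $p_j$, with the sides oriented cyclically. Put $a_j=|v_j|=R\sin\theta_j$ and $t_j=R\cos\theta_j$. Then $w_j=x_0+t_je_j$ and $\sum a_jt_j=\Delta$.

Multiplication by $i$ followed by projection onto the plane is a skew map of the plane. So the projection of $iv_j$ is $c\,a_je_j$ for a single $c\in[-1,1]$. Since $\sum v_j=0$ and $K$ is affine in $z$, we get
$$\sum_jX_j\cdot e_j=\sum_j\big[c^2F+(1-c^2)G\big](\rho,a_j^2)\,a_jt_j+c\big(\varphi-\tfrac18\big)\,x_0\cdot i\sum_ja_j^2v_j.\tag{10}$$

With $H=|p_1+p_2+p_3-3o|$, we have
$$\sum_j\big(a_j^2-\tfrac34R^2\big)a_jt_j=-\tfrac14\Delta H^2,\qquad \Big|\sum_ja_j^2v_j\Big|=\tfrac12\Delta H.\tag{11}$$
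The first sum equals $-\frac18R^4\sum(\sin2\theta_j+\sin4\theta_j)$. It is evaluated using
$$\sum(\sin2\theta_j+\sin4\theta_j)=4\prod\sin\theta_j\Big(1-8\prod\cos\theta_j\Big),$$
together with $\Delta=2R^2\prod\sin\theta_j$ and $H^2=R^2(1-8\prod\cos\theta_j)$.

For the second sum, identify the plane with a copy of $\mathbb C$ with origin $o$. Then $a_3^2v_3=-R^2(p_2-p_1)^3/(8p_1p_2)$, and
$$\sum_{\rm cyclic}p_3(p_1-p_2)^3=(p_1+p_2+p_3)(p_1-p_2)(p_2-p_3)(p_3-p_1).$$
The product of the side lengths is $4R\Delta$, and (11) follows.

By their definitions, $F$ and $G$ are nonpositive at $z=3\rho/4$. So $F\le\varphi\,(z-\frac34\rho)$ and $G\le\frac18(z-\frac34\rho)$, and in each case the difference is independent of $z$. Hence (10) is at most
$$-\frac\Delta4\Big(c^2\varphi+\frac{1-c^2}8\Big)\big(H^2+3|x_0|^2\big)+\frac\Delta2\,\varphi\,|c|\sqrt{1-c^2}\,|x_0|H.$$
By the arithmetic–geometric mean inequality, the product of the two brackets is at least $\sqrt{6\varphi}\,|c|\sqrt{1-c^2}\,|x_0|H$. Since $\sqrt{6\varphi}\ge2\varphi$, the expression is nonpositive. ∎

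**Proposition 4.2** *For every Lipschitz $\chi\ge0$ vanishing outside $\mathbf P_{4\alpha}$,*
$$2\int_{\rm faces}\operatorname{div}(\chi X)\le\int_{\rm edges}\chi\,bR^2\Psi.$$

**Proof.** We use the following standard facts on subanalytic sets [10, 12]. There is a closed subanalytic set $\Sigma$ of dimension at most $n-3$ such that, near each frontier point outside $\Sigma$, a face is a finite union of disjoint sheets. Each sheet extends to a $C^1$ manifold with boundary on an edge, and the bounded subanalytic maps $p_1,p_2$ extend continuously to it. The faces have area $O(\delta^2)$ in the $\delta$-neighborhood of a compact part of $\Sigma$.

Faces can accumulate on $Z$ only at its singular points, and we include these in $\Sigma$. Since $X$ is bounded and $\operatorname{div}X$ is integrable, we may cut off near $\Sigma$ and apply the divergence theorem. It remains to prove, for $x\notin\Sigma$ on an edge, that
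$$\sum_{\rm sheets}X\cdot e\le\tfrac12bR^2\Psi,\tag{12}$$
where $e$ is the outer conormal of the sheet.

Nearest points are monotone: $(p'-p)\cdot(x'-x)\ge0$ whenever $p\in N(x)$ and $p'\in N(x')$. So if $x'\to x$ from a direction $\xi$, every limit of nearest points of $x'$ maximizes $p\cdot\xi$ on $N(x)$. A sheet leaves $x$ in the direction $-e$. Therefore either its two nearest points have the same limit, in which case $X=0$ at $x$, or their limits are the ends of a straight side of $\operatorname{conv}N(x)$ with inner normal $e$.

Conversely, let $[p,p']$ be a straight side with inner normal $e$. A two-point set is regarded as having two sides. Fix a small $\lambda_0>0$, and for small $t>0$ consider the segment
$$x-te+t\lambda(p'-p),\qquad |\lambda|\le\lambda_0.$$
It crosses exactly the sheets with conormal $e$. All its nearest points are close to $p$ or to $p'$. They are close to $p$ at $\lambda=-\lambda_0$ and close to $p'$ at $\lambda=\lambda_0$. By monotonicity they pass from one to the other exactly once. Thus exactly one sheet corresponds to this side, and the left side of (12) is the sum of $X\cdot e$ over the straight sides.

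Now subdivide the arcs of $N(x)$ into short chords and apply Lemma 4.2. The tangent of an arc at $p$ lies in the tangent cone of $Z$. By Lemma 3.1, $\sigma\to0$ as the chords shrink. A chord of angle $d\vartheta$ therefore contributes $\frac12R^2(G(\rho,0)+o(1))\,d\vartheta$. Since $G(\rho,0)=-b$, the limit gives (12). ∎

## 5 Proofs of the Results on Hypersurfaces

**Proof of Theorem 2.1.** (i) Write $V=\mathcal H^{n-2}(Z\cap\mathbf P)$, which we may assume finite. The total $\omega$-measure is at most $2\pi V$. Put
$$\chi(x)=\min\{1,\ (\operatorname{dist}(x,\mathbb C^m\setminus\mathbf P)-4\alpha)_+/\ell\}.$$
Then $\chi=1$ at every nearest point of a point of $\mathbf P_{\ell+5\alpha}$. By Lemma 3.1, (2) and $|\Theta|\le1$,
$$2A\operatorname{vol}(\mathbf P_{\ell+5\alpha})-2\pi V\le\int\chi(p)\,\Theta\,d\omega\le\int\chi(\hat x)\,\Theta\,d\omega+\frac\alpha\ell\,2\pi V.$$
Lemma 3.3 and Propositions 4.1 and 4.2 give
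$$\int\chi(\hat x)\,\Theta\,d\omega\le2\int_{\rm faces}|\nabla\chi||X|-\int_{\rm edges}\chi\,(\gamma-b)R^2\Psi.\tag{13}$$
We have $\gamma>b$. By (7), Lemma 3.2(a) and $J\le1$, the first term on the right is at most $(2\alpha/\ell)\,2\pi V$. Since $\pi/A=2\sqrt3=\frac{3\sqrt3}2\alpha^2$, this proves (1).

(ii) On the torus the same argument applies with $\chi=1$ and gives the inequality. The hexagonal family attains equality.

Conversely, suppose equality holds. Rays with $J(r^2)=0$ have negative excess, and $\gamma>b$ in (13). So almost every ray ends on a face. By Proposition 4.1, $q_1=q_2=\varepsilon=D=0$ almost everywhere on the faces.

The vanishing of $q_k$ means that the second fundamental form vanishes. Hence the lift of $Z$ is a locally finite union of complex hyperplanes. The identity $\varepsilon=0$ means that $\nu\in\mathbb Cy_1\cap\mathbb Cy_2$, so two hyperplanes whose Voronoi cells share a face are parallel. Any two cells can be joined by a path avoiding the strata of dimension at most $n-2$. Therefore all the hyperplanes are parallel, and the lift is $Y\times\mathbb C^{m-1}$ with $Y\subset\mathbb C$ discrete.

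Finally, $D=0$ and (5) force $z=1$ on every face. Thus all Delaunay polygons of $Y$ have sides of length $2$ and circumradius at most $2/\sqrt3$. They are equilateral triangles, so $Y$ is a hexagonal lattice of covering radius $\alpha$. ∎

**Proof of Corollary 2.1.** For (i), apply (1) with $\ell=\sqrt\alpha$. The matching upper bound is given by $\Lambda\times\mathbb C^{m-1}$.

For (ii), apply (1) to the ball of radius $r$ with $\ell=\sqrt r$. The zero set $Z$ has measure at least $(1-o(1))\frac{2}{3\sqrt3\,\alpha^2}\beta_{2m}r^{2m}$ in this ball. By the Poincaré–Lelong formula [4], the Laplacian of $\ln|f|$ is $2\pi\mathcal H^{2m-2}|_Z$, counted with multiplicities. Dividing its mass in the ball by the area $2m\beta_{2m}r^{2m-1}$ of the sphere gives
$$M_f'(r)\ge(1-o(1))\frac{2\pi r}{3\sqrt3\,m\,\alpha^2}.$$
Integration gives the claim. Every step is an asymptotic equality for the sigma function. ∎

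## 6 The Shortest α-Dense Curves

The lower bound uses averaging over the vertices of Delaunay simplices, an idea of Coxeter, Few and Rogers [5]. They apply it to count points. We apply it to the distribution of the distance function, which remains meaningful when a curve is sampled arbitrarily finely.

**Proof of Theorem 2.2.** *Upper bound.* By Rogers' theorem [11], $\mathbb R^{n-1}$ has a periodic covering by balls of radius $\alpha$ with density at most $n\ln n+n\ln\ln n+5n$. Keep the centers within distance $\alpha$ of the base of $\mathbf P$, project them onto the base, and erect a segment across $\mathbf P$ at each one. Join the segments alternately at the top and the bottom, following a tour of the centers. The connections have total length $O(\alpha^{2-n})$, which is negligible.

*Lower bound.* Let $\Gamma$ be an α-dense curve of length $L$, and put $\alpha'=\alpha+\alpha^2$. Choose a finite subset of $\Gamma$ that is $\alpha'$-dense in $\mathbf P$, and take a Delaunay triangulation of it. Let $\Omega$ be the union of the simplices meeting $\mathbf P_{3\alpha'}$.

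No ball of radius greater than $\alpha'$ that meets $\mathbf P_{3\alpha'}$ can have its interior free of the chosen points. Hence these simplices have circumradius at most $\alpha'$, and $\mathbf P_{3\alpha'}\subset\Omega\subset\mathbf P$.

Choose $x$ uniformly in one of these simplices. Let its vertices be $v_0,\dots,v_n$, with centroid $\bar v$. Let $\lambda_j$ be the barycentric coordinates of $x$, and let $v$ be the vertex with the largest coordinate. Put
$$Q=1-2\max_j\lambda_j+\sum_j\lambda_j^2.$$
Given the unordered coordinates, their assignment to the vertices is a uniform permutation. The vector $x-v$ is a combination of the vertices whose coefficients have sum $0$ and sum of squares $Q$. So the conditional mean of $|x-v|^2$ is
$$\frac Qn\sum_j|v_j-\bar v|^2\le\Big(1+\frac1n\Big)Q\,\alpha'^2.$$

Now let $x$ be uniform in $\Omega$, and put
$$W=\big(\alpha'/\operatorname{dist}(x,\Gamma)\big)^{n-1}\ge1,\qquad Y_n=\big((1+1/n)Q\big)^{-(n-1)/2}.$$
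Jensen's inequality gives $\mathbb E\,W^\theta\ge\mathbb E\,Y_n^\theta$ for $0<\theta<1$. The law of $Y_n$ depends only on $n$.

The $t$-neighborhood of $\Gamma$ has volume at most $\beta_{n-1}t^{n-1}L+\beta_nt^n$ [3, Lemma 4.6]. Put
$$\tau=\frac{\beta_{n-1}\alpha'^{\,n-1}L+\beta_n\alpha'^{\,n}}{\operatorname{vol}\Omega}.$$
Then $\Pr(W\ge t)\le\tau/t$ for $t\ge1$. In particular $\tau\ge1$, and integration gives $\mathbb E\,W^\theta\le\tau^\theta/(1-\theta)$. Letting $\alpha\to0$ proves the lower bound with
$$c_n=\sup_{0<\theta<1}\big((1-\theta)\,\mathbb E\,Y_n^\theta\big)^{1/\theta}.$$

To estimate $c_n$, write $\lambda_j=E_j/\sum_kE_k$ with independent standard exponential variables. Then $n\sum\lambda_j^2\to2$ in probability, and $n\max\lambda_j-\ln n$ converges in law to $-\ln E$, where $E$ is standard exponential. Thus $Y_n/n$ converges in law to $e^{-3/2}/E$. By Fatou's lemma,
$$\liminf_{n\to\infty}\frac{c_n}n\ge e^{-3/2}\Big(\int_0^\infty t^{1-\theta}e^{-t}\,dt\Big)^{1/\theta}.$$
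The right side tends to $e^{-3/2}$ as $\theta\to1$. ∎

## 7 Conclusion

Problem (P) has been solved asymptotically for complex hypersurfaces in every dimension, and the equality case has been identified in flat tori. Curvature and singularities never improve on the hexagonal family of parallel hyperplanes. For curves, parallel segments through a good covering of the base are asymptotically within a factor $O(\ln n)$ of the shortest possible length, however the competing curve bends.

Two questions remain open here. The proof of Theorem 2.1 uses the complex structure in an essential way, and we do not know whether it holds for all minimal submanifolds of real codimension two. We also do not know whether hexagonally arranged segments are asymptotically shortest among all α-dense curves in $\mathbb R^3$.
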